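\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PD}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact optimality of alternating projections\\ in CAT(0) spaces and on positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule[8 true pt]{\linewidth}{.5 true pt}
\noindent{\footnotesize {\em Abstract:} We show that, in CAT$(0)$ spaces, no algorithm that accesses two convex sets through their projections has a better worst-case guarantee than alternating projections, not even by a constant factor. The lower bound allows randomization and exact projections, and it already holds on the manifolds of positive definite matrices. It follows that composing two resolvents is, up to constants, the best way of using them, in contrast with the situation in Hilbert spaces.}\\

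\noindent\rule[8 true pt]{\linewidth}{.5 true pt}

\section{Introduction}

Let $f$ and $g$ be proper, convex and lower semicontinuous functions on a complete CAT$(0)$ space $X$, and suppose that their resolvents can be evaluated separately. The simplest way of using the resolvents is to compose them:
\begin{equation}\label{it}
y_n:=J_\lambda^g x_n,\qquad x_{n+1}:=J_\lambda^f y_n\qquad(n\in\N).
\end{equation}
This is a method for minimizing
\[
F_\lambda(x,y):=f(x)+g(y)+\frac1{2\lambda}d(x,y)^2 .
\]
Its convergence was studied by Bauschke, Combettes and Reich \cite{BCR05} in Hilbert spaces, and by Banert \cite{Ban14} and Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN15} in CAT$(0)$ spaces. Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN17} gave quantitative versions, including an exponential rate of asymptotic regularity that applies to any two firmly nonexpansive mappings. For the indicator functions of two closed convex sets $A$ and $B$, iteration \eqref{it} is the method of alternating projections, for which quadratic rates are known (see \cite{Nic13,ALN15,LP22}).

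In a Hilbert space the same two mappings can be put to much better use. Extrapolation \cite{BT09} replaces the number of evaluations by its square root, and primal-dual methods related to the Douglas--Rachford algorithm \cite{CP11} achieve a similar gain for $f+g$. Methods of the latter kind have been carried over to manifolds \cite{BPS16,BHS21}, with positive definite matrices as one of the main examples. It is therefore natural to ask whether some other way of combining the two mappings is faster than \eqref{it} in CAT$(0)$ spaces.

We prove that there is none, and for projections the answer is exact. Suppose that $x_0\in B$ and $d(x_0,A\cap B)\le R$. After $N$ alternating projections one has a point $x$ with
\[
d(x,A)+d(x,B)\le\rho_NR,\qquad\text{where }\ \rho_N:=\sqrt{\frac{N^N}{(N+1)^{N+1}}}\ \ge\frac1{\sqrt{e(N+1)}} .
\]
Our main result, Theorem \ref{thm-main}, says that for every $N$ no deterministic or randomized algorithm that evaluates $N$ projections can replace $\rho_N$ by a smaller number. This remains true if the algorithm only has to work on the manifolds $\PD_m$ of positive definite $m\times m$ matrices. Matrices of size $O(\sqrt N)$ and a radius $R$ polynomial in $N$ are enough to come within any fixed factor of $\rho_N$.

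The same construction determines the complexity of the other problems associated with \eqref{it}. The table gives the order of the number of evaluations. Here $R$ bounds the initial distance to a solution, and an algorithm may change the resolvent parameter at every step. Each entry in the last column is attained by \eqref{it} and cannot be improved.

\begin{center}\small
\begin{tabular}{l|c|c}
Goal & Hilbert spaces & CAT$(0)$ spaces\\
 & (sufficient) & (optimal)\\ \hline
$d(x,A)+d(x,B)\le\varepsilon R$ & $\varepsilon^{-1}$ & $\varepsilon^{-2}$\\
the same, $\kappa$-linearly regular sets, $\varepsilon\le\kappa^{-2}$, $\kappa\ge40$ & $\kappa\log(1/\varepsilon)$ & $\kappa^2\log(1/\varepsilon)$\\
$F_\lambda(x,y)-\min F_\lambda\le\varepsilon R^2/\lambda$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-1}$\\
$d(x,J_\lambda^fJ_\lambda^gx)\le\varepsilon R$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-1}$\\
$(f+g)(x)-\min(f+g)\le\varepsilon LR$, $f,g$ $L$-Lipschitz & $\varepsilon^{-1}$ & $\varepsilon^{-2}$
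\end{tabular}
\end{center}
The middle column is given for comparison only. It results from applying \cite{BT09} to the sum of $f$ and the Moreau envelope of $g$, with restarts in the second row and together with \cite{LPR21} in the fourth.

Lower bounds for black-box methods go back to Nemirovsky and Yudin \cite{NY83}; for resolvents in Euclidean spaces, see Woodworth and Srebro \cite{WS16}. The closest earlier results concern gradient methods. Hamilton and Moitra \cite{HM21} ruled out acceleration in the hyperbolic plane when gradients are noisy. Criscitiello and Boumal \cite{CB22,CB23} treated exact gradients, on a class of manifolds that in \cite{CB22} includes positive definite matrices. Tight bounds for Lipschitz functions on hyperbolic space were recently obtained in \cite{Cri26,Wu26}. From \cite{HM21,CB22} we take the ideas of hiding the solution among many diverging directions and of modifying the data so that exact answers do not reveal it. Those results concern local information and do not apply here. A single function can be minimized to any accuracy by one resolvent with a large parameter, and the projection of a remote point can lie anywhere on the boundary of a set.

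Remote points are the main difficulty. We start with two segments in a flat plane that meet at a small angle. If a segment forks into branches that leave in pairwise opposite directions, then the distance from any given point decreases along at most one of them. So we let the plane branch, again and again, along lines perpendicular to each of the two segments. The necessary lines exist in the Coxeter plane of the diagonal matrices, which is associated with a regular $m$-gon. The picture behind this is that symmetric spaces look like buildings at large scales \cite{KL97}, but the proof only uses elementary estimates of singular values.

Section 3 contains the upper bounds, which follow from standard inequalities. The main result is proved in Section 4, and Section 5 applies it to resolvents.

\section{Preliminaries}

\subsection{CAT(0) spaces}

We refer to \cite{BH99,Bac14} for the facts in this subsection. Geodesics have unit speed, and we use the same symbol for a geodesic and its image. We write $(1-\tau)x+\tau y$ for the point of the segment $[x,y]$ at distance $\tau d(x,y)$ from $x$. In a CAT$(0)$ space the metric is jointly convex, and
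\begin{gather}
d(p,(1-\tau)x+\tau y)^2\le(1-\tau)d(p,x)^2+\tau d(p,y)^2-\tau(1-\tau)d(x,y)^2,\label{CN}\\
d(x,w)^2+d(y,z)^2\le d(x,y)^2+d(y,w)^2+d(w,z)^2+d(z,x)^2.\label{quad}
\end{gather}

Let $X$ be a complete CAT$(0)$ space and let $C\subseteq X$ be nonempty, closed and convex. Every $x$ has a unique nearest point $P_Cx$ in $C$. The mapping $P_C$ is nonexpansive, and
\begin{equation}\label{proj}
d(x,P_Cx)^2+d(P_Cx,u)^2\le d(x,u)^2\qquad(u\in C).
\end{equation}
If $f$ is proper, convex and lower semicontinuous and $\lambda>0$, then $J_\lambda^fx$ denotes the minimizer of $f+d(x,\cdot)^2/(2\lambda)$. The resolvent $J_\lambda^f$ is nonexpansive, and for all $z\in X$
\begin{equation}\label{res}
2\lambda\big(f(J_\lambda^fx)-f(z)\big)\le d(x,z)^2-d(x,J_\lambda^fx)^2-d(J_\lambda^fx,z)^2 .
\end{equation}

\subsection{Positive definite matrices}

The set $\PD_m$ of real symmetric positive definite $m\times m$ matrices, with the distance $d(P,Q):=\|\log(P^{-1/2}QP^{-1/2})\|_F$, is a complete CAT$(0)$ space \cite[Chapter II.10]{BH99}. Invertible matrices act on it isometrically by $V\cdot P:=VPV^T$. If $s_1,\dots,s_m$ are the singular values of $V^{-1}W$, then
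\begin{equation}\label{sing}
d(V\cdot I,W\cdot I)^2=4\sum_{i=1}^m(\log s_i)^2 .
\end{equation}

\subsection{Algorithms}

\begin{definition}
Let $X$ be a complete CAT$(0)$ space, $x_0\in X$ and $R>0$. An {\em instance} for $(x_0,R)$ is a pair $(A,B)$ of closed convex sets with $x_0\in B$, $A\cap B\neq\emptyset$ and $d(x_0,A\cap B)\le R$. The {\em error} of a point $x$ is
\[G(x):=d(x,A)+d(x,B).\]
The instance is {\em $\kappa$-linearly regular} if $d(x,A\cap B)\le\kappa G(x)$ for all $x\in X$.
\end{definition}

A deterministic {\it algorithm with $N$ queries} is given $X$, $x_0$ and $R$. At each of $N$ steps it chooses a point $q\in X$ and one of the two sets, and receives the exact projection of $q$ onto that set. It then outputs a point $\hat x\in X$. The choices and the output are arbitrary functions of the previous answers. In particular, the algorithm may extend geodesics and use any other structure of the space. A {\it randomized} algorithm is a deterministic one drawn at random, independently of the instance, in such a way that $\hat x$ is a random variable.

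\section{Rates for the alternating method}

Note that $\rho_N$ is the maximum of $\cos^N\theta\sin\theta$ on $[0,\pi/2]$, attained when $\sin^2\theta=1/(N+1)$. The next theorem thus says that two lines in the Euclidean plane are the worst case for alternating projections.

\begin{theorem}\label{thm-upper}
Let $(A,B)$ be an instance for $(x_0,R)$ in a complete CAT$(0)$ space. Put $z_0:=x_0$, $z_1:=P_Az_0$, $z_2:=P_Bz_1$, and so on. Then $G(z_N)\le\rho_NR$ for all $N\ge1$. If the instance is $\kappa$-linearly regular, then also $G(z_N)\le R\exp(-N/(2\kappa^2))$.
\end{theorem}

\begin{proof}
Let $u:=P_{A\cap B}x_0$, $r_k:=d(z_k,u)$ and $s_k:=d(z_k,z_{k+1})=G(z_k)$. We may assume $s_N>0$, so that $r_k,s_k>0$ for $k\le N$. By \eqref{proj}, $r_{k+1}^2+s_k^2\le r_k^2$. Write $s_k=r_k\sin\theta_k$ with $\theta_k\in(0,\pi/2]$. Then $r_{k+1}\le r_k\cos\theta_k$.

Let $k<N$. The comparison triangle of $u,z_k,z_{k+1}$ has an angle of at least $\pi/2$ at the vertex corresponding to $z_{k+1}$. The altitude from that vertex therefore meets the opposite side, and its length is at most $r_{k+1}s_k/r_k$. Since $z_{k+2}$ is the projection of $z_{k+1}$ onto a set containing $[u,z_k]$, we get $s_{k+1}\le r_{k+1}s_k/r_k$, that is, $\theta_{k+1}\le\theta_k$. Hence
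\[s_N=r_N\sin\theta_N\le R\cos^N\theta_N\sin\theta_N\le\rho_NR.\]

The last assertion is proved as in \cite{BSS12}. By \eqref{proj},
\[d(z_{k+1},A\cap B)^2\le d(z_k,A\cap B)^2-s_k^2\le(1-\kappa^{-2})\,d(z_k,A\cap B)^2,\]
and $s_N\le d(z_N,A\cap B)$.
\end{proof}

For resolvents we follow the argument of Banert \cite{Ban14}.

\begin{theorem}\label{thm-upper-res}
Let $(x_n)$ and $(y_n)$ be defined by \eqref{it} and let $n\ge1$.
\begin{itemize}
\item[(i)] If $F_\lambda$ has a minimizer $(z,w)$ with $d(x_0,z)\le R$, then
\[F_\lambda(x_n,y_{n-1})-\min F_\lambda\le\frac{R^2}{2\lambda n}\quad\text{and}\quad d(x_n,x_{n+1})\le\frac{\sqrt2\,R}{n}.\]
\item[(ii)] If $g$ is $L$-Lipschitz, $f+g$ has a minimizer $z$ with $d(x_0,z)\le R$, and $\lambda=R/(L\sqrt n)$, then $(f+g)(x_n)-\min(f+g)\le LR/\sqrt n$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $a_k:=F_\lambda(x_k,y_{k-1})$ for $k\ge1$, and let $F_\lambda(z,w)<\infty$. Add \eqref{res} for $g$ at the points $x_k,w$ to \eqref{res} for $f$ at the points $y_k,z$. Using \eqref{quad}, we obtain
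\begin{equation}\label{descent}
2\lambda\big(a_{k+1}-F_\lambda(z,w)\big)\le d(x_k,z)^2-d(x_{k+1},z)^2 .
\end{equation}
The choice $(z,w)=(x_k,y_{k-1})$ gives $d(x_k,x_{k+1})^2\le2\lambda(a_k-a_{k+1})$, so $(a_k)$ is nonincreasing. Summing \eqref{descent} gives
\begin{equation}\label{sum}
2\lambda n\big(a_n-F_\lambda(z,w)\big)\le2\lambda\sum_{k=1}^n\big(a_k-F_\lambda(z,w)\big)\le d(x_0,z)^2 .
\end{equation}
This contains the first claim of (i). The steps $d(x_k,x_{k+1})$ are nonincreasing, so $2\lambda(a_k-\min F_\lambda)\ge(n-k+1)d(x_n,x_{n+1})^2$ for $1\le k\le n$. Inserting this in \eqref{sum} proves the second claim. For (ii), note that $(f+g)(x_n)\le a_n+\lambda L^2/2$ and apply \eqref{sum} with $w=z$.
\end{proof}

\section{Lower bound for two projections}

\begin{theorem}\label{thm-main}
Let $N\ge1$, $0<\varepsilon<1$, $m\ge13\sqrt{N+1}/\varepsilon$ and $R\ge m^{29}$. There exist $x_0\in\PD_m$ and a finite family of instances for $(x_0,R)$, formed by sets of diameter at most $2R$, with the following property. For every randomized algorithm with $N$ queries, there is an instance in the family on which
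\[d(\hat x,A)+d(\hat x,B)\ge(1-\varepsilon)\rho_NR\]
with probability at least $1-\varepsilon$.
\end{theorem}

Letting $\varepsilon\to0$ and using Theorem \ref{thm-upper}, we obtain the exact optimal rate.

\begin{corollary}
Let $N\ge1$. The smallest constant $c$ for which some randomized algorithm with $N$ queries guarantees $\mathbb E\,G(\hat x)\le cR$, for all $x_0$, $R$ and all instances in all the spaces $\PD_m$, is $\rho_N$. The same holds for the class of all complete CAT$(0)$ spaces. Alternating projections attain this constant for every $N$.
\end{corollary}

The proof uses three lemmas. The first one describes how a certain plane in $\PD_m$ branches.

Let $m\ge5$. Let $\omega_1,\dots,\omega_m\in\R^2$ be the vertices of a regular $m$-gon with center $0$, radius $(2m)^{-1/2}$ and a vertex on the second coordinate axis. We number them so that their first coordinates are nonincreasing. Put
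\[D(z):=\diag\big(e^{\ip{\omega_1}{z}},\dots,e^{\ip{\omega_m}{z}}\big),\qquad \iota(z):=D(z)\cdot I\qquad(z\in\R^2).\]
Since $4\sum_i\ip{\omega_i}{z}^2=|z|^2$, formula \eqref{sing} shows that $\iota:\R^2\to\PD_m$ is an isometric embedding. Also, $D(c)\cdot\iota(z)=\iota(z+c)$.

Call $v=(\cos\alpha,\sin\alpha)$ {\it admissible} if $\alpha\in\frac\pi m\Z$. The reflection in the line $v^\perp$ then permutes the vertices. We call $(i,j)$ a {\it $v$-pair} if this reflection exchanges $\omega_i$ and $\omega_j$ and $\ip{\omega_i}{v}>0$. In this case $\omega_i-\omega_j$ is a positive multiple of $v$. Let $U_v$ be the matrix with ones on the diagonal and at the $v$-pairs, and zeros elsewhere. Different $v$-pairs are disjoint, so for $p\in\Z$ the matrix $U_v^p$ is obtained by replacing the off-diagonal ones by $p$.

\begin{lemma}\label{lem-branch}
Let $z,z'\in\R^2$.
\begin{itemize}
\item[(i)] Let $V$ have determinant $1$ and entries of absolute value at most $H$. If $\ip{\omega_i-\omega_j}{z}\ge0$ whenever $V_{ij}\ne0$, then
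\[d(\iota(z),V\cdot\iota(z))\le2m^{3/2}\log(mH).\]
\item[(ii)] Let $v$ be admissible, let $\pi_v$ be the orthogonal projection onto $v^\perp$, and let $p\in\Z\setminus\{0\}$. Then
\[d(\iota(z),U_v^p\cdot\iota(z'))^2\ge|\pi_v(z'-z)|^2+\max\{0,-\ip{z+z'}{v}\}^2.\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The entries $V_{ij}e^{-\ip{\omega_i-\omega_j}{z}}$ of $D(z)^{-1}VD(z)$ have absolute value at most $H$. So its singular values $s_i$ are at most $mH$. Their product is $1$, whence $|\log s_i|\le m\log(mH)$. Now apply \eqref{sing}.

(ii) Put $\beta:=\max\{0,-\ip{z+z'}{v}\}$ and $\xi:=\pi_v(z'-z)+\beta v$. Up to a permutation of the indices, $D(z)^{-1}U_v^pD(z')$ is block diagonal. A vertex $\omega_i\in v^\perp$ gives the $1\times1$ block $e^{\ip{\omega_i}{\xi}}$. For a $v$-pair $(i,j)$ write $\omega_i=\omega+av$ and $\omega_j=\omega-av$, with $\omega\in v^\perp$ and $a>0$. The corresponding block is
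\[e^{\ip{\omega}{\xi}}\begin{pmatrix}e^{a\ip{v}{z'-z}}&p\,e^{-a\ip{v}{z+z'}}\\0&e^{-a\ip{v}{z'-z}}\end{pmatrix}.\]
The largest singular value of a matrix is at least the absolute value of any entry. So the logarithms of the singular values of the block are $\ip{\omega}{\xi}\pm\ell$ with $\ell\ge a\beta$. The sum of their squares is at least
\[2\ip{\omega}{\xi}^2+2a^2\beta^2=\ip{\omega_i}{\xi}^2+\ip{\omega_j}{\xi}^2.\]
By \eqref{sing}, the distance is at least $|\xi|$.
\end{proof}

The plane has to branch in two directions at once, because we do not know which set will be queried. The two corresponding matrices need not commute, so we use a F\o lner set in a nilpotent group that contains both. Fix $\theta\in\frac{2\pi}m\Z$ with $0<\theta<\pi/2$. The vectors
\[v_0:=(1,0),\qquad v_\pm:=\big(\cos\tfrac\theta2,\pm\sin\tfrac\theta2\big)\]
are admissible. We write $U_0$ and $U_\pm$ for the associated matrices.

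\begin{lemma}\label{lem-folner}
For every integer $M\ge1$ there is a nonempty finite set $\mathcal E$ of matrices, with determinant $1$ and entries in $[0,M^m]$, such that the following hold for $U=U_+$ and for $U=U_-$.
\begin{itemize}
\item[(i)] If $V\in\mathcal E$ and $V_{ij}\ne0$, then $\omega_i-\omega_j$ is a nonnegative combination of $v_+$ and $v_-$.
\item[(ii)] If $V$ and $VU^p$ belong to $\mathcal E$, then $|p|\le M^m$.
\item[(iii)] At most $m^2|\mathcal E|/M$ cosets $\{VU^p:p\in\Z\}$ meet $\mathcal E$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of pairs $(i,j)$ for which $\omega_i-\omega_j$ is a nonzero nonnegative combination of $v_+$ and $v_-$. This relation is transitive and contains the $v_\pm$-pairs, and $(i,j)\in\Omega$ implies $i<j$. Let $\mathcal E$ consist of the matrices with $V_{ii}=1$, with $V_{ij}\in\{1,\dots,M^j\}$ for $(i,j)\in\Omega$, and with all other entries zero. Then (i) is clear. For a pair $(l,j)$ defining $U$ we have $(VU^p)_{lj}=V_{lj}+p$, which gives (ii).

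The matrix $VU$ is obtained from $V$ by adding column $l$ to column $j$ for each such pair. By transitivity only entries in $\Omega$ change, and an entry in column $j$ increases by at most $M^{j-1}$. So the proportion of those $V\in\mathcal E$ with $VU\notin\mathcal E$ is at most $|\Omega|/M\le m^2/M$. By (ii), every coset that meets $\mathcal E$ contains such a $V$. This proves (iii).
\end{proof}

Geodesics in a manifold branch only approximately, and two exact points of a segment determine its whole continuation. The next lemma replaces segments by thin convex sets whose initial parts coincide exactly.

\begin{lemma}\label{lem-tube}
Let $X$ be a complete CAT$(0)$ space, $o\in X$ and $|x|:=d(x,o)$. Let $N\ge1$, $0<\eta\le1/(16(N+1))$ and $\delta:=\eta^8$. Let $t_0=0$ and $t_k\ge t_{k-1}+\eta$ for $1\le k\le N$, with $t_N+\eta\le1$. Let $\Sigma$ be a product of $N+1$ nonempty finite sets. For $\sigma\in\Sigma$, let $\gamma_\sigma:[0,1]\to X$ be a geodesic with $|\gamma_\sigma(0)|\le\delta$. Suppose that, for $1\le k\le N$,
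\begin{equation}\label{close}
d(\gamma_\sigma(t),\gamma_{\sigma'}(t))\le\delta\quad\text{if }t\le t_k+\eta\text{ and }\sigma_j=\sigma'_j\text{ for all }j\le k.
\end{equation}
Then there are convex $2$-Lipschitz functions $\varphi_\sigma:X\to\R$ such that, with
\[C_\sigma:=\{x:\varphi_\sigma(x)\le\eta/8\},\qquad C_\sigma^k:=\{x\in C_\sigma:|x|\le t_k+\eta/2\},\]
the following hold for $1\le k\le N$.
\begin{itemize}
\item[(i)] $-2\delta\le\varphi_\sigma(x)-d(x,\gamma_\sigma)\le2\delta+\eta|x|/16$ for all $x$. In particular, $o\in C_\sigma^k$.
\item[(ii)] $C_\sigma^k$ depends only on $\sigma_1,\dots,\sigma_k$.
\item[(iii)] Suppose that $\gamma_\sigma$ and $\gamma_{\sigma'}$ {\em fork at $t_k$}, in the sense that
\[d(\gamma_\sigma(t_k),\gamma_{\sigma'}(t_k))\le\delta,\qquad d(\gamma_\sigma(t_k+\eta),\gamma_{\sigma'}(t_k+\eta))\ge2\eta-\delta.\]
Then there is no $q\in X$ whose projections onto $C_\sigma^k$ and $C_{\sigma'}^k$ both lie on the sphere $|x|=t_k+\eta/2$.
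\end{itemize}
\end{lemma}

\begin{proof}
The point of $\gamma_\sigma$ nearest to $x$ has parameter at most $d(x,\gamma_\sigma(0))\le|x|+\delta$. Hence \eqref{close} gives
\begin{equation}\label{close2}
|d(x,\gamma_\sigma)-d(x,\gamma_{\sigma'})|\le2\delta\quad\text{if }|x|\le t_k+\eta\text{ and }\sigma_j=\sigma'_j\text{ for all }j\le k.
\end{equation}
Fix an element of $\Sigma$. Let $\sigma^k$ agree with $\sigma$ in the first $k$ coordinates and with the fixed element in the others. For $1\le k\le N+1$ put
\[h_k(t):=\eta^2\Big(t+\sum_{j=1}^{k-1}\big(t-t_j-\tfrac34\eta\big)\Big),\qquad\psi_k(x):=d(x,\gamma_{\sigma^k})+h_k(|x|).\]
Each $\psi_k$ is convex and $2$-Lipschitz, and depends only on $\sigma_1,\dots,\sigma_k$. With $t_{N+1}:=\infty$ and $k$ ranging over $1,\dots,N$, define
\[\varphi_\sigma(x):=\begin{cases}\psi_1(x)&\text{if }|x|\le t_1+\eta/2,\\ \max\{\psi_k(x),\psi_{k+1}(x)\}&\text{if }t_k+\eta/2<|x|<t_k+\eta,\\ \psi_{k+1}(x)&\text{if }t_k+\eta\le|x|\le t_{k+1}+\eta/2.\end{cases}\]
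Property (ii) is then immediate.

By \eqref{close2} and $\eta^3/4>2\delta$, we have $\psi_k>\psi_{k+1}$ where $|x|=t_k+\eta/2$, and $\psi_k<\psi_{k+1}$ where $|x|=t_k+\eta$. So, near every point, $\varphi_\sigma$ coincides with one of the $\psi_k$ or with the maximum of two of them. It is thus locally convex and locally $2$-Lipschitz along every geodesic, and hence convex and $2$-Lipschitz. It also follows from \eqref{close2} that
\begin{equation}\label{approx}
|\varphi_\sigma(x)-d(x,\gamma_\sigma)-h(|x|)|\le2\delta\qquad(x\in X),
\end{equation}
where $h:=\max_kh_k$. We have $h(0)=0$, and the slopes of $h$ lie between $\eta^2$ and $(N+1)\eta^2\le\eta/16$. This proves (i).

To prove (iii), suppose that the two projections $z,z'$ satisfy $|z|=|z'|=t_k+\eta/2$. Put $w:=\eta/8-h(t_k+\eta/2)+2\delta$. By \eqref{approx}, there are points $y=\gamma_\sigma(t_k+a)$ and $y'=\gamma_{\sigma'}(t_k+a')$ with $d(z,y)\le w$ and $d(z',y')\le w$. Both $a$ and $a'$ differ from $\eta/2$ by at most $w+\delta\le\eta/4$. With $p:=\gamma_\sigma(t_k)$, the fork condition gives
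\[d(p,y)=a,\qquad d(p,y')\le a'+\delta,\qquad d(y,y')\ge a+a'-\delta>0.\]
Let $\tau:=a/(a+a')$. By \eqref{CN},
\begin{align*}
d(p,(1-\tau)y+\tau y')^2&\le(1-\tau)a^2+\tau(a'+\delta)^2-\tau(1-\tau)(a+a'-\delta)^2\\&=4\tau a'\delta+\tau^2\delta^2\le\delta .
\end{align*}
By convexity of the metric, $z'':=(1-\tau)z+\tau z'$ satisfies $d(z'',p)\le w+\eta^4$. It follows that $|z''|\le t_k+\eta/4$, and that $z''$ is within $w+\eta^4+\delta$ of both $\gamma_\sigma$ and $\gamma_{\sigma'}$. By \eqref{approx}, both $\varphi_\sigma(z'')$ and $\varphi_{\sigma'}(z'')$ are at most
\[w+\eta^4+3\delta+h(t_k+\eta/4)\le\frac\eta8-\frac{\eta^3}4+\eta^4+5\delta\le\frac\eta8,\]
where we used $\eta\le1/32$. Thus $z''\in C_\sigma^k\cap C_{\sigma'}^k$ and $z''\ne z,z'$. But $d(q,z'')\le\max\{d(q,z),d(q,z')\}$, which contradicts the uniqueness of nearest points.
\end{proof}

We can now prove a lower bound for each angle $\theta$.

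\begin{proposition}\label{prop}
Let $N\ge1$, $m\ge5$ and $\theta\in\frac{2\pi}m\Z$ with $0<\theta<\pi/2$. Let $0<\eta\le\cos^N\theta/(16(N+1))$, put
\[M:=\lceil m^2/\eta\rceil,\qquad K:=2m^{3/2}\log(mM^m),\]
and let $R\ge(2N+3)K\eta^{-8}$. There exist $x_0\in\PD_m$ and a finite family of $(27/\sin\theta)$-linearly regular instances for $(x_0,R)$, formed by sets of diameter at most $2R$, with the following property. For every randomized algorithm with $N$ queries, there is an instance in the family on which
\[G(\hat x)\ge R\big(\cos^N\theta\sin\theta-(N+2)\eta\big)\]
with probability at least $1-(N+1)\eta$.
\end{proposition}

\begin{proof}
We use the metric $d':=d/R$, which has the same convex sets and projections as $d$. Put $G':=G/R$ and $\delta:=\eta^8$.

\medskip\noindent{\it Step 1: the planes.} Define
\[r_0:=1,\qquad r_k:=(r_{k-1}-\eta)\cos\theta\quad(1\le k\le N),\qquad r:=r_N-\eta.\]
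By induction $r_k\ge\cos^k\theta-k\eta$, so $r\ge\cos^N\theta-(N+1)\eta>0$. The numbers $t_k:=1-r_k$ are as required in Lemma \ref{lem-tube}. Put
\[c_k:=\frac{r_k}{\cos(\theta/2)}\,v_0\quad(1\le k\le N),\qquad c_{N+1}:=r\cos(\theta/2)\,v_0 .\]
Then $\ip{c_k}{v_\pm}=r_k$ for $1\le k\le N$.

Take $\mathcal E$ from Lemma \ref{lem-folner} and let $\Sigma:=\mathcal E^N\times\{U_0,U_0^2,\dots,U_0^M\}$. For $\sigma\in\Sigma$ write $\tilde\sigma_j:=D(Rc_j)\sigma_jD(Rc_j)^{-1}$, and set
\[\iota_{\sigma,k}(z):=\tilde\sigma_1\cdots\tilde\sigma_k\cdot\iota(Rz)\quad(0\le k\le N+1),\qquad\iota_\sigma:=\iota_{\sigma,N+1}.\]
These maps are isometric embeddings of $\R^2$ into $(\PD_m,d')$. If $\sigma$ and $\sigma'$ agree in the first $k-1$ coordinates, then
\begin{equation}\label{rel}
d\big(\iota_{\sigma,k}(z),\iota_{\sigma',k}(z')\big)=d\big(\iota(R(z-c_k)),\,\sigma_k^{-1}\sigma_k'\cdot\iota(R(z'-c_k))\big).
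\end{equation}

Let $0\le k\le N$, $t\ge r_k-\eta$ and $z\in\{tv_+,tv_-\}$. For $k<j\le N$, the inner products of $z-c_j$ with $v_+$ and with $v_-$ are at least $t\cos\theta-r_j\ge0$. Moreover, $\ip{z-c_{N+1}}{v_0}\ge0$. By Lemmas \ref{lem-branch}(i) and \ref{lem-folner}(i), each isometry $\tilde\sigma_j$ with $j>k$ moves $\iota(Rz)$ by at most $K$ in the metric $d$. Their product moves it by at most $(N+1)K$. Therefore
\begin{equation}\label{tail}
d'\big(\iota_\sigma(tv_\pm),\iota_{\sigma,k}(tv_\pm)\big)\le(N+1)K/R\qquad(t\ge r_k-\eta).
\end{equation}

Consider the geodesics $\gamma_\sigma^\pm(t):=\iota_\sigma((1-t)v_\pm)$, $t\in[0,1]$, which end at $u_\sigma:=\iota_\sigma(0)$. By \eqref{tail}, for each sign they satisfy the hypotheses of Lemma \ref{lem-tube} with base point $o_\pm:=\iota(Rv_\pm)$. We claim that, for $1\le k\le N$ and each sign,
\begin{equation}\label{fork}
\begin{gathered}
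\text{if }\sigma'_j=\sigma_j\text{ for }j<k\text{ and }\sigma'_k=\sigma_kU_\pm^p\text{ with }p\ne0,\\
\text{then }\gamma_\sigma^\pm\text{ and }\gamma_{\sigma'}^\pm\text{ fork at }t_k.
\end{gathered}
\end{equation}
Indeed, for $z=z'=r_kv_\pm$ we have $\ip{z-c_k}{v_\pm}=0$, so the distance \eqref{rel} is at most $K$ by Lemmas \ref{lem-branch}(i) and \ref{lem-folner}(ii). For $z=z'=(r_k-\eta)v_\pm$ it is at least $2\eta R$ by Lemma \ref{lem-branch}(ii). The claim follows from \eqref{tail} and $(2N+3)K/R\le\delta$.

\medskip\noindent{\it Step 2: the instances.} Apply Lemma \ref{lem-tube} in $(\PD_m,d')$ to both families of geodesics. Denote the resulting functions by $\varphi_\sigma^\pm$. Denote the sets by $A_\sigma,A_\sigma^k$ for the sign $+$ and by $B_\sigma,B_\sigma^k$ for the sign $-$. Let $x_0:=o_-$, which belongs to every $B_\sigma$.

By Lemma \ref{lem-tube}(i), the sets $A_\sigma$ and $B_\sigma$ lie within $\eta/7$ of $\gamma_\sigma^+$ and $\gamma_\sigma^-$, respectively. So they have $d'$-diameter at most $2$, and
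\begin{equation}\label{S}
S_\sigma(x):=d'(x,\gamma_\sigma^+)+d'(x,\gamma_\sigma^-)\le G'(x)+\eta/3 .
\end{equation}
Since $d'(o_\pm,u_\sigma)\le1+\delta$, the same part of the lemma gives
\begin{equation}\label{slater}
\varphi_\sigma^\pm(u_\sigma)\le\eta/8-\eta/20.
\end{equation}
Hence the closed ball of radius $\delta$ about $u_\sigma$ lies in both sets, and $d'(x_0,A_\sigma\cap B_\sigma)\le1$. Thus $(A_\sigma,B_\sigma)$ is an instance for $(x_0,R)$.

To check linear regularity, let $a$ and $b$ be the points of $\gamma_\sigma^+$ and $\gamma_\sigma^-$ nearest to $x$. The two segments lie in a Euclidean plane and meet at the angle $\theta$, so $d'(a,u_\sigma)\sin\theta\le d'(a,b)\le S_\sigma(x)$. Hence $d'(x,u_\sigma)\le2S_\sigma(x)/\sin\theta$. Put $\tau:=G'(x)/(G'(x)+\eta/40)$. Since $\varphi_\sigma^\pm(x)\le\eta/8+2G'(x)$, convexity and \eqref{slater} show that $(1-\tau)x+\tau u_\sigma\in A_\sigma\cap B_\sigma$. By \eqref{S},
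\[d'(x,A_\sigma\cap B_\sigma)\le\tau\,\frac{2(G'(x)+\eta/3)}{\sin\theta}\le\frac{27}{\sin\theta}\,G'(x).\]

\medskip\noindent{\it Step 3: the queries.} Fix a deterministic algorithm and let $\sigma$ be uniformly distributed on $\Sigma$. In the {\it truncated run} of the algorithm, we answer the $k$-th query $q_k$ by the projection onto $A_\sigma^k$ or $B_\sigma^k$, instead of $A_\sigma$ or $B_\sigma$. By Lemma \ref{lem-tube}(ii) and induction, the $k$-th answer depends only on $\sigma_1,\dots,\sigma_k$. So $q_k$ and the choice of the set at step $k$ depend only on $\sigma_1,\dots,\sigma_{k-1}$.

Fix these $k-1$ coordinates and suppose that the first set is chosen; the other case is symmetric. Call a value of $\sigma_k$ {\it bad} if the answer $z$ satisfies $d'(z,o_+)=t_k+\eta/2$. By \eqref{fork} and Lemma \ref{lem-tube}(iii), each coset $\{VU_+^p:p\in\Z\}$ contains at most one bad value. By Lemma \ref{lem-folner}(iii), $\sigma_k$ is bad with probability at most $m^2/M\le\eta$.

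If $\sigma_k$ is not bad, then $z$ is a local minimizer of the convex function $d'(q_k,\cdot)$ on the convex set $A_\sigma$, and so $z=P_{A_\sigma}q_k$. It follows that, with probability at least $1-N\eta$, the truncated run coincides with the true run.

\medskip\noindent{\it Step 4: the output.} Let $\sigma$ and $\sigma'$ differ exactly in the last coordinate, and let $t,t'\in[0,1]$. Apply \eqref{rel} with $k=N+1$, Lemma \ref{lem-branch}(ii) with $v=v_0$, and then the Cauchy--Schwarz inequality. This gives
\begin{align*}
d'\big(\iota_\sigma(tv_+),\iota_{\sigma'}(t'v_-)\big)&\ge\Big((t+t')^2\sin^2\tfrac\theta2+\max\{0,2r-t-t'\}^2\cos^2\tfrac\theta2\Big)^{1/2}\\
&\ge\big((t+t')+(2r-t-t')\big)\sin\tfrac\theta2\cos\tfrac\theta2=r\sin\theta .
\end{align*}
Thus $d'(x,\gamma_\sigma^+)+d'(x,\gamma_{\sigma'}^-)\ge r\sin\theta$ for every $x$. Adding the same inequality with $\sigma$ and $\sigma'$ exchanged, we get $S_\sigma(x)+S_{\sigma'}(x)\ge2r\sin\theta$.

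The output $x$ of the truncated run depends only on $\sigma_1,\dots,\sigma_N$. Given these, $S_\sigma(x)<r\sin\theta$ holds for at most one of the $M\ge1/\eta$ values of $\sigma_{N+1}$. By Step 3 and \eqref{S}, with probability at least $1-(N+1)\eta$ the true output satisfies
\[G'(\hat x)\ge r\sin\theta-\eta/3\ge\cos^N\theta\sin\theta-(N+2)\eta .\]
This holds for every deterministic algorithm. For a randomized algorithm, the probability of this event, averaged over $\sigma\in\Sigma$, is therefore at least $1-(N+1)\eta$. So it is at least that large for some $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\theta^*:=\arcsin\big((N+1)^{-1/2}\big)$, and let $\theta$ be the largest multiple of $2\pi/m$ not exceeding $\theta^*$. Since $2\pi/m\le\varepsilon\theta^*/2$, we have $\theta\ge(1-\varepsilon/2)\theta^*$. By concavity of the sine,
\[\cos^N\theta\sin\theta\ge(1-\varepsilon/2)\cos^N\theta^*\sin\theta^*=(1-\varepsilon/2)\rho_N .\]
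Take $\eta:=m^{-3}\le\varepsilon/(2197(N+1)^{3/2})$. As $\cos^N\theta\ge e^{-1/2}$, this value is allowed in Proposition \ref{prop}. It satisfies $(N+2)\eta\le\varepsilon\rho_N/2$ and $(N+1)\eta\le\varepsilon$. Finally, $M=m^5$, $K\le11m^3$ and $2N+3\le3m^2/169$, so that $(2N+3)K\eta^{-8}\le m^{29}$. The proposition now gives the result.
\end{proof}

The linear rate in Theorem \ref{thm-upper} cannot be accelerated either. Here the size of the matrices does not depend on $N$.

\begin{corollary}
Let $m\ge8$ and $N\ge1$. For all sufficiently large $R$ there is $x_0\in\PD_m$ such that every randomized algorithm with $N$ queries has, on some $5m$-linearly regular instance for $(x_0,R)$,
\[G(\hat x)\ge\frac{4R}m\exp\Big(-\frac{40N}{m^2}\Big)\]
with probability at least $15/16$.
\end{corollary}

\begin{proof}
For $\theta:=2\pi/m\le\pi/4$ we have $\sin\theta\ge4\sqrt2/m$ and $\cos\theta\ge e^{-\theta^2}\ge e^{-40/m^2}$. Apply Proposition \ref{prop} with $\eta:=\cos^N\theta\sin\theta/(16(N+1))$.
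\end{proof}

\begin{remark}
A rescaled copy of $\PD_m$ is again a Hadamard manifold. So, in the classes of Hadamard manifolds and of complete CAT$(0)$ spaces, the lower bounds hold for every $R>0$. For the standard metric on $\PD_m$, we have not tried to optimize the exponent $29$. Theorem \ref{thm-main} does not exclude faster rates whose constants grow with $m$ or with $R$.
\end{remark}

\section{Lower bounds for two resolvents}

In a {\it resolvent query}, an algorithm chooses $q\in X$, $\mu>0$ and one of the functions $f,g$. It receives the resolvent of order $\mu$ of this function at $q$, together with the values of the function at $q$ and at that point. The next theorem shows that all three estimates in Theorem \ref{thm-upper-res} are optimal, up to absolute constants, among algorithms of this kind.

\begin{theorem}
Let $N\ge1$, $m\ge26\sqrt{N+5}$, $R\ge m^{29}$ and $\lambda,L>0$. There is $x_0\in\PD_m$ with the following property. In each of the cases below, and for every randomized algorithm with $N$ resolvent queries, there are proper, convex and lower semicontinuous functions $f,g$ on $\PD_m$, with a common minimizer within distance $R$ of $x_0$, for which the stated inequality holds with probability at least $1/2$.
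\begin{itemize}
\item[(i)] The output is a pair $(\hat x,\hat y)$, and
\[F_\lambda(\hat x,\hat y)-\min F_\lambda\ge\frac{R^2}{22\lambda(N+5)}.\]
\item[(ii)] The output is a point $\hat x$, and
\[d(\hat x,J_\lambda^fJ_\lambda^g\hat x)\ge\frac R{44(N+5)}.\]
\item[(iii)] The output is a point $\hat x$, the functions $f,g$ are $L$-Lipschitz, and
\[(f+g)(\hat x)-\min(f+g)\ge\frac{LR}{\sqrt{11(N+5)}}.\]
\end{itemize}
\end{theorem}

\begin{proof}
Take the family given by Theorem \ref{thm-main} for $N+4$ queries and $\varepsilon=1/2$. Since $4e<11$, every randomized algorithm that computes a point $x$ from at most $N+4$ projections satisfies, on some instance $(A,B)$ of this family and with probability at least $1/2$,
\begin{equation}\label{last}
G(x)^2\ge\frac{R^2}{11(N+5)}.
\end{equation}

(i) Let $f$ and $g$ be the indicator functions of $A$ and $B$. A resolvent query can then be answered by one projection. We have $\min F_\lambda=0$ and $F_\lambda(\hat x,\hat y)\ge G(\hat x)^2/(2\lambda)$. Apply \eqref{last} to $x=\hat x$.

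(ii) Take the same functions, so that $J_\lambda^fJ_\lambda^g=P_AP_B$. The points $a:=P_AP_B\hat x$, $b:=P_Ba$ and $x:=P_Ab$ cost four more projections. Let $u\in A\cap B$. Using \eqref{proj}, the bound $2R$ on the diameter of $A$, and nonexpansivity, we get
\[G(x)^2\le d(b,x)^2\le d(a,u)^2-d(x,u)^2\le4R\,d(a,x)\le4R\,d(\hat x,a).\]
Apply \eqref{last} to this point $x$.

(iii) Let $f:=L\,d(\cdot,A)$ and $g:=L\,d(\cdot,B)$. Then $J_\mu^fq$ is the point of $[q,P_Aq]$ at distance $\min\{\mu L,d(q,A)\}$ from $q$, and similarly for $g$. So a resolvent query can again be answered by one projection. Since $f+g=LG$ has minimum $0$, the claim follows from \eqref{last} with $x=\hat x$.
\end{proof}

\begin{remark}
By part (iii), no version of the Douglas--Rachford or primal-dual method on $\PD_m$ that accesses $f$ and $g$ through their resolvents can retain the Hilbert space guarantee $O(LR/N)$ with an absolute constant. This does not depend on how reflections or dual variables are defined.
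\end{remark}

\end{document}
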